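# Universal Quantum Communications through Long Quantum Paths with Repeaters

Claude

*Autonomous unpublished manuscript*

**Abstract**—When noisy channels are crossed in a definite order, no repeater can lift the rate above the capacity of the worst channel. We study what the same repeaters achieve on a *quantum path*, where the order of the channels is in superposition. The channels are memoryless and act on dimension $d$, and the repeaters process blocks of uses without noise. The system controlling the order reaches the receiver without noise, and there is no other assistance. For $N$ channels with $N\ge 6d^2(1+\ln N)^2$, we prove that every quantum rate below $\ln d-d^2/N$ nats per use is achieved by codes that work for *all* choices of the channels at once. The channels may differ from one another, may be unknown, and may all discard their input. Conversely, for every $N$ there are channels that admit no rate above $\ln d-1/(2N)$ and none above $\frac12\ln N$. Hence the worst-case loss has exact order $1/N$ for fixed $d$, and the number of channels needed to approach the noiseless rate is $d^2$ up to logarithmic factors. For two qubit channels and one repeater, we prove that the quantum capacity is positive unless both channels output the same fixed pure state. In particular, it is positive for two completely depolarizing qubit channels.

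**Index Terms**—Quantum Capacity, Quantum Path, Quantum SWITCH, Quantum Repeater, Compound Channel, Causal Order.

## I. Introduction

### A. Motivation

The quantum SWITCH [2] lets a quantum system control the order in which a message crosses several channels. Caleffi, Simonov and Cacciapuoti [1] ask for the ultimate rates of the resulting quantum paths. They measure the advantage against the *bottleneck inequality*, by which a classical path has at most the capacity of its worst channel.

A classical path attains this benchmark by means of repeaters that decode and re-encode between the hops. The quantum path of [1] has no such repeaters. To learn how far the superposition of orders goes beyond the bottleneck, we give repeaters to both paths.

The answer is that on a long quantum path the quality of the channels hardly matters. Every choice of channels supports nearly the noiseless rate, and the parties need not know which channels they are using.

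### B. Related Work

The SWITCH transmits classical information through two completely depolarizing channels [3]. It also violates the bottleneck inequality for quantum information [4], and for special qubit channels of zero capacity it is noiseless [5]. Further gains have been studied for Pauli and erasure channels [1], for Pauli and depolarizing channels in two opposite orders [6], and for pure-loss channels [7].

The closest results on many channels are heralded. Chiribella, Wilson and Chau [8] place $N$ completely depolarizing channels in a superposition of cyclic orders. They obtain error $O(1/N)$ on an event whose probability tends to $1/d^2$. They also prove that the effective channel for $N=2$ carries no quantum information. Kechrimparis, Moran and Kwon [9] use nested SWITCHes to distill any qubit channel probabilistically. Our codes are deterministic, need no feedback, and on long paths apply to arbitrary non-identical channels.

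Whether the gains should be credited to the channels or to the control system has been debated [10], [11]. Kristjánsson et al. [12] admit both the SWITCH and repeaters in a resource theory of communication. Their basic requirement is that allowed operations must not enable communication independently of the channels. Zhao et al. [13] impose a stronger requirement, which excludes the bare SWITCH. Remark 2 explains what our result implies for this debate.

Our tools have the following origins. Minimum-cut rates for helpers who measure at random and communicate classically for free are due to Horodecki, Oppenheim and Winter [14] and, for mixed states, to Dutil and Hayden [15]. Proposition 1 adapts their method to unitary repeaters with no classical communication, in the spirit of random relay maps [16] and random tensor networks [17]. Other strategies for quantum relays are given in [18]. Lemma 1 is a variant of the convex-split lemma [19], proved with a quadratic bound on relative entropy as in [20]. Proposition 4 uses Siddhu's method of logarithmic singularities [21].

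### C. Outline and Contribution

In the model of Section III, with noiseless repeaters and a noiseless control system, we prove the following.

- For $N\ge 6d^2(1+\ln N)^2$, every rate below $\ln d-d^2/N$ is achieved by codes that do not depend on the channels. For fixed $d$, the order $1/N$ of the loss cannot be improved in the worst case, even if the channels are known (Theorem 1).
- For two channels, we give a one-use condition that guarantees positive quantum capacity (Theorem 2). It yields a complete list of the qubit pairs with zero capacity (Corollary 2).
- Two erasure channels have positive capacity unless both erase with certainty. Two completely depolarizing channels have positive capacity exactly when $d=2$ (Corollaries 3 and 4).

Section II recalls the coding theorems we use. Section III defines the model and gives a general achievable rate. Section IV treats long paths of arbitrary channels, and Section V treats two channels. Section VI concludes. The longer proofs are in the appendices, and Table I lists the notation.

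**Table I. Notation.**

| Symbol | Definition | Appearance |
|---|---|---|
| $S$, $I_c$, $Q$ | Entropy, coherent information, quantum capacity | Section II |
| $A_i$, $B_i$, $R_i$ | Input, output and reference system of hop $i$ | Section III |
| $C$, $E$ | Control system, joint environment | Section III |
| $Q_{\rm QS}$ | Capacity of a quantum path with repeaters | Section III |
| $Q_{\rm univ}(N,d)$ | Best rate of codes that work for all channels | Section III |
| $Y_T$ | Systems on the sender's side of the cut $T$ | Section III |
| $F$, $\Pi_\pm$ | Swap operator, projectors $(I\pm F)/2$ | Section V |

## II. Preliminaries

### A. Quantum Capacity

All systems are finite-dimensional. Logarithms are natural, so a noiseless channel on $\mathbb C^d$ has capacity $\ln d$. We write $S(X|Y)=S(XY)-S(Y)$. The coherent information of a state on $XY$ is $-S(X|Y)$, which equals $S(X|E)$ if $E$ purifies the state. For a channel $\mathcal M$, $I_c(\rho,\mathcal M)$ denotes the coherent information obtained by applying $\mathcal M$ to a purification of $\rho$. Standard entropy inequalities can be found in [24].

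We use three known facts.

**(F1) Compound channel coding [22].** Let $\mathfrak M$ be any set of channels with common input and output spaces. Entanglement can be transmitted with fidelity tending to one uniformly over $\mathfrak M$, by encoders and decoders that depend only on $\mathfrak M$, at every rate below
$$\lim_{n\to\infty}\frac1n\max_\rho\inf_{\mathcal M\in\mathfrak M}I_c(\rho,\mathcal M^{\otimes n}).$$
For a single channel, this number is the quantum capacity $Q(\mathcal M)$.

**(F2) Hashing [23].** From copies of a state on $XY$, maximally entangled states can be distilled at every rate below $-S(X|Y)$. The protocol uses classical communication at a finite rate, from $X$ to $Y$ only.

**(F3) Converse [24].** Suppose half of a maximally entangled state of dimension $M$ is transmitted with fidelity $1-\epsilon$. Then, by data processing and the quantum Fano inequality, the coherent information before decoding is at least $(1-4\epsilon)\ln M-2\ln2$.

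### B. Quantum Capacity through Classical Paths

Let $\mathcal N_1,\dots,\mathcal N_N$ be crossed in a fixed order, with repeaters between them. The end-to-end capacity is
$$Q_{\rm C}=\min_a Q(\mathcal N_a).\tag{1}$$
Decoding at every repeater achieves this rate. No higher rate is possible, because everything before and after a given channel forms a code for that channel.

## III. Quantum Paths via Quantum SWITCH and Repeaters

Let $d,N\ge2$, and let $\mathcal N_1,\dots,\mathcal N_N$ be channels on $\mathbb C^d$. Choose Stinespring isometries $V_a$ with environments $E_a$ of dimension $d^2$, and put $E=E_1\cdots E_N$. Node $0$ is the sender, nodes $1,\dots,N-1$ are repeaters, and node $N$ is the receiver. Hop $i$ takes an input $A_i$ from node $i-1$ and delivers an output $B_i$ to node $i$.

**Definition 1 (Quantum path).** One use of the quantum path is the isometry
$$V=\frac1{\sqrt{N!}}\sum_{\pi}|\pi\rangle_C\otimes\bigotimes_{i=1}^N V_{\pi(i)}^{A_i\to B_iE_{\pi(i)}},\tag{2}$$
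where $\pi$ runs over the permutations of $\{1,\dots,N\}$. The control $C$ is given to the receiver after the last hop. No other party has access to it, and no party has access to $E$.

The hops can be performed one after another. Extend each $V_a$ to a unitary on the carrier and $E_a$, keep $CE$ in a memory, and at hop $i$ apply unitary number $\pi(i)$ under the control of $C$. For $N=2$, with $B_1$ wired directly to $A_2$, this is the quantum path of [1].

**Definition 2 (Capacities).** A code for $n$ uses consists of an encoder into $A_1^n$, a channel $B_i^n\to A_{i+1}^n$ at each repeater, and a decoder on $B_N^nC^n$. The parties share no entanglement or randomness and have no other means of communication. The same channels act in all $n$ uses.

The capacity $Q_{\rm QS}(\mathcal N_1,\dots,\mathcal N_N)$ is the supremum of the rates, per use of the path, at which half of a maximally entangled state can be transmitted with fidelity tending to one. The *universal capacity* $Q_{\rm univ}(N,d)$ is defined in the same way, except that the codes depend only on $N$, $d$ and the rate, and the fidelity must tend to one uniformly over all $N$-tuples of channels on $\mathbb C^d$.

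**Definition 3 (Cuts).** Feed each $A_i$ with half of a maximally entangled state on $R_iA_i$. This gives the pure *Choi state* $\Psi$ on $R_1B_1\cdots R_NB_NCE$. A cut is a set $T\subseteq\{1,\dots,N-1\}$ of repeaters. The sender's side of the cut is the system $Y_T$, made of $R_1$ and the pairs $B_iR_{i+1}$ with $i\in T$.

**Proposition 1.** *The universal capacity satisfies*
$$Q_{\rm univ}(N,d)\ \ge\ \inf_{\mathcal N_1,\dots,\mathcal N_N}\ \min_T\ S(Y_T|E)_\Psi .\tag{3}$$
*Every smaller rate is achieved with repeaters that apply fixed unitaries to blocks of uses.*

*Proof:* See Appendix A. ∎

## IV. Arbitrary Channels

On a classical path, one useless channel makes (1) vanish. The next proposition shows that on a long quantum path no choice of channels can make any cut small.

**Proposition 2.** *Let $\kappa=2d^2(1+\ln N)/(N-1)$, and suppose $\kappa\le\frac12$. For all channels $\mathcal N_1,\dots,\mathcal N_N$ on $\mathbb C^d$ and every cut $T$,*
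$$S(Y_T|E)_\Psi\ \ge\ \ln d-\ln\Big(1+\frac{d^2-1}{N}\Big)-Nd^2e^{-1/\kappa}.\tag{4}$$

*Proof:* See Appendix B. ∎

**Proposition 3.** *Let $N\ge2$, and let every $\mathcal N_a$ replace its input by $|0\rangle$. Then*
$$Q_{\rm QS}(\mathcal N_1,\dots,\mathcal N_N)\le\min\Big\{\ln d-\frac{1-1/d}{N},\ \frac12\ln N\Big\}.\tag{5}$$

*Proof:* See Appendix C. ∎

**Theorem 1.** *If $N\ge6d^2(1+\ln N)^2$, then*
$$\ln d-\frac{d^2}{N}\ \le\ Q_{\rm univ}(N,d)\ \le\ \inf_{\mathcal N_1,\dots,\mathcal N_N}Q_{\rm QS}\ \le\ \ln d-\frac{1}{2N}.\tag{6}$$
*The last two inequalities hold for every $N\ge2$.*

*Proof:* The hypothesis gives $N-1\ge6d^2(1+\ln N)\ln N$. Hence $\kappa\le1/(3\ln N)\le\frac12$, and the last term of (4) is at most $d^2/N^2\le1/N$. The middle term is at most $(d^2-1)/N$. Propositions 1 and 2 now give the first inequality. The second holds by definition, and the third follows from Proposition 3. ∎

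**Corollary 1.** *Fix $\epsilon>0$. As $d\to\infty$, the smallest $N$ with $Q_{\rm univ}(N,d)\ge\ln d-\epsilon$ lies between $e^{-2\epsilon}d^2$ and $O(d^2\ln^2d)$.*

*Proof:* The lower bound follows from the second term in (5). For the upper bound, take $N=\lceil c\,d^2\ln^2d\rceil$ with a large constant $c$. The hypothesis of Theorem 1 then holds, and $d^2/N\to0$. ∎

**Remark 1.** Both ingredients are needed. Without the superposition of orders, the worst-case capacity is zero by (1). Without repeaters it is also zero: if one channel is completely depolarizing and the others are identities, all orders give the same operation and the output is constant.

**Remark 2.** For the channels of Proposition 3, all the information arrives through the control, which has dimension $N!$. More generally, Theorem 1 shows that a long SWITCH with repeaters communicates independently of the channels placed in it. It therefore fails the basic requirement of [12] when that requirement is read with vanishing error over many uses. In this model, a high rate is a property of the noiseless control and says almost nothing about the channels.

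## V. Two Channels

We return to the setting of [1], with two channels $\mathcal D$ and $\mathcal E$, and add one repeater. Codes may now depend on the channels. By (2), one use consists of a controlled swap of $A_1A_2$, the channel $\mathcal D\otimes\mathcal E$, and a controlled swap of $B_1B_2$. The control starts in $|+\rangle$.

### A. A Condition for Positive Capacity

Measuring the control in the basis $|\pm\rangle$ can herald a noiseless event, but only the receiver learns of it. We therefore cannot average the capacities of the heralded branches, as is done in [1]. Without feedback that average need not be achievable, as the erasure channel with erasure probability $\frac12$ shows. We use the following statement instead.

**Proposition 4.** *Let $X$ and $Y$ be qubits, and consider a state*
$$\Omega_{XYC}=s\,\Pi_-\otimes|-\rangle\langle-|\ +\ \sigma\otimes|+\rangle\langle+|,\tag{7}$$
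*where $s>0$ and $\sigma\ge0$ is supported on the symmetric subspace. There are an integer $n$ and a contraction $\Lambda:X^n\to\mathbb C^2$ such that $\Lambda\Omega^{\otimes n}\Lambda^\dagger$, after normalization, has positive coherent information towards $Y^nC^n$.*

*Proof:* See Appendix D. ∎

**Proposition 5.** *For any two channels on $\mathbb C^d$, the repeater can send classical information to the receiver at a positive rate while the sender inputs a suitable fixed state.*

*Proof:* See Appendix E. ∎

**Theorem 2.** *Let $\mathcal D,\mathcal E$ be channels on $\mathbb C^d$. Suppose that, for some pure state $\varphi$, the outputs $\alpha=\mathcal D(\varphi)$ and $\beta=\mathcal E(\varphi)$ are supported in a common two-dimensional subspace and satisfy $\operatorname{Tr}\alpha\beta<1$. Then $Q_{\rm QS}(\mathcal D,\mathcal E)>0$.*

*Proof:* We divide the uses into three groups.

The first group carries classical messages from the repeater to the receiver, by Proposition 5.

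In the second group, the sender and the repeater both input $\varphi$, and the receiver measures the control. The state of $B_1B_2C$ is then $\sum_\pm\Pi_\pm(\alpha\otimes\beta)\Pi_\pm\otimes|\pm\rangle\langle\pm|$. It has the form (7) with $s=(1-\operatorname{Tr}\alpha\beta)/2>0$. The repeater applies the filter of Proposition 4 to blocks of copies, reports which blocks passed, and applies (F2) to those. This yields entanglement with the receiver at a positive rate, so the repeater can teleport systems to the receiver.

The third group carries the data, encoded in a fixed qubit subspace of $\mathbb C^d$. The repeater inputs half of a maximally entangled pair of such qubits. It teleports the other half $R_2$, together with $B_1$, to the receiver. The receiver undoes the controlled swap of $B_1B_2$, discards these two systems, and measures the control. Since $\mathcal D\otimes\mathcal E$ preserves the trace, it drops out of the result. What remains is a channel $\mathcal M$ from the sender's qubit to $R_2C$, with Choi state
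$$\tfrac14\,\Pi_-\otimes|-\rangle\langle-|\ +\ \tfrac14\,\Pi_+\otimes|+\rangle\langle+| .$$
This again has the form (7). Filtering the reference systems amounts to choosing a pure input for $\mathcal M^{\otimes n}$. Hence $Q(\mathcal M)>0$ by Proposition 4 and (F1).

The required sizes of the first two groups are at most proportional to the size of the third, so the overall rate is positive. The error of each stage tends to zero. The repeater acts only on $B_1^n$ and on its own ancillas, and it needs nothing from the receiver. Its operation is therefore a channel $B_1^n\to A_2^n$, as Definition 2 requires. ∎

### B. Qubit Channels

**Corollary 2.** *For qubit channels, $Q_{\rm QS}(\mathcal D,\mathcal E)=0$ if and only if $\mathcal D$ and $\mathcal E$ both replace their input by the same pure state. In particular, every pair of Pauli channels has positive capacity.*

*Proof:* Theorem 2 applies unless $\mathcal D(\varphi)$ and $\mathcal E(\varphi)$ are the same pure state for every pure $\varphi$. In that case $\mathcal D=\mathcal E$, and its Kraus operators send any given vector to parallel vectors.

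If one Kraus operator is invertible, all the others are multiples of it. The channel is then unitary and the capacity is $\ln2$.

Otherwise the nonzero Kraus operators have a common one-dimensional range, and the channel outputs a fixed pure state. The path then acts as a measurement of $F$ on $A_1A_2$, with the outcome written in $C$. The receiver obtains only classical data, so the capacity is zero. ∎

### C. Erasure and Completely Depolarizing Channels

Let $\mathcal E_p(\rho)=(1-p)\rho+p\operatorname{Tr}(\rho)|e\rangle\langle e|$. We regard it as a channel on $\mathbf H\oplus\mathbb C|e\rangle$, with $\dim\mathbf H\ge2$, so that two such channels can be composed. The classical path has zero capacity once either erasure probability reaches $\frac12$.

**Corollary 3.** *If $(p,q)\ne(1,1)$, then $Q_{\rm QS}(\mathcal E_p,\mathcal E_q)>0$.*

*Proof:* For $\varphi\in\mathbf H$, both outputs are supported on the span of $\varphi$ and $|e\rangle$. Their overlap $(1-p)(1-q)+pq$ is below one unless $p=q\in\{0,1\}$. The case $p=q=0$ is noiseless. ∎

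**Corollary 4.** *Two completely depolarizing channels on $\mathbb C^d$ have $Q_{\rm QS}>0$ if and only if $d=2$.*

*Proof:* The case $d=2$ is contained in Corollary 2. Let $d\ge3$. Using the Weyl operators as Kraus operators, one use of the path maps an operator $\rho$ on $A_1A_2$ to
$$\frac{\operatorname{Tr}(\rho)\,I\otimes I_C+\operatorname{Tr}(\rho F)\,F\otimes X_C}{2d^2}=\sum_{f,g=\pm}\operatorname{Tr}(\Pi_f\rho)\,\frac{\Pi_g}{d^2}\otimes|fg\rangle\langle fg|,$$
where $X_C$ is the Pauli operator and $fg$ is the product of the two signs. The path can thus be simulated in three steps. Draw $g$ with probability $\operatorname{Tr}\Pi_g/d^2$ and prepare the normalized $\Pi_g$ on $B_1B_2$. Once both inputs have arrived, measure $F$ on them, with outcome $f$. Finally, output $fg$.

For $d\ge3$, the normalized $\Pi_g$ is a marginal of the maximally mixed state on the totally symmetric or totally antisymmetric subspace of $B_1B_2B_2'$. Prepare that state instead, and give $B_2'$ and a copy of $fg$ to a second receiver. Every code then has the same fidelity for both receivers. By no-cloning, no positive rate is achievable. ∎

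**Remark 3.** The case $d=2$ is consistent with the no-go theorem of [8], which concerns the point-to-point channel obtained from each use of the SWITCH. Our repeater takes systems from some uses and forwards them by means of others.

## VI. Conclusions

With noiseless repeaters and a noiseless control, the worst-case capacity of a quantum path through $N$ channels of fixed dimension $d$ is $\ln d-\Theta(1/N)$. This order is attained without any knowledge of the channels. For two qubit channels, the capacity vanishes only when both output the same fixed pure state.

We have not determined the coefficient of $1/N$, which lies between $1-1/d$ and $d^2-1$ in the limit. We also do not know whether the logarithmic factors in Corollary 1 are needed. For two channels we have proved positivity only, and the rates given by our construction are very small.

## Appendix A: Proof of Proposition 1

Call a *line* a sequence of unitaries, its hops, that act on a carrier and on a memory $CE$ prepared in a pure state. Between two hops the carrier is handed to a repeater. The quantum path is a line, and so is a tensor product of lines with equally many hops. Definition 3 applies to any line, and we put $\mu=\min_TS(Y_T|E)$. *Closing* a repeater with a unitary merges its two hops into one.

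**Claim.** *Fix $\epsilon>0$, the dimensions, and a number of hops that is at least two. There are an integer $k$ and a unitary $W$ on $k$ carriers with the following property. For every line with these parameters, closing the first repeater of $k$ copies with $W$ gives a line whose minimum cut is at least $k(\mu-\epsilon)$.*

The claim implies the proposition. Apply it $N-1$ times. For some $k'$, this turns $k'$ uses of the path into a single hop with $S(R_1|E)\ge k'(\mu-(N-1)\epsilon)$. This quantity is the coherent information of the end-to-end channel at the maximally mixed input. The unitaries do not depend on the channels, so (F1) applies to the set of all resulting end-to-end channels. Letting $\epsilon\to0$ gives (3).

To prove the claim, take $n$ copies of the line, and let $q$ be the dimension of $n$ carriers. Let $U$ be uniform on a finite unitary 2-design $\mathcal U$ in dimension $q$; such designs exist by [25]. Let $X=B_1R_2$, and let $\Phi$ be the maximally entangled state on $X^n=B_1^nR_2^n$. Put
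$$P_U=q^2\,(U^\dagger\otimes I)\Phi(U\otimes I),\qquad \omega_U=\operatorname{Tr}_{X^n}(P_U\,\omega)$$
for any operator $\omega$ on systems that include $X^n$. By the teleportation identity, $(\Psi^{\otimes n})_U$ is the Choi state of the line closed with $U$. In particular it has trace one. The first two Haar moments are
$$\mathbb E P_U=I,\qquad \mathbb E\,P_U\otimes P_U=\frac{q^2}{q^2-1}\Big(I+F_BF_R-\frac{F_B+F_R}{q}\Big),\tag{8}$$
where $F_B$ and $F_R$ swap the two copies of $B_1^n$ and of $R_2^n$. The first identity and concavity of the entropy give
$$\mathbb E\,S(E^n)_U\le nS(E).\tag{9}$$

Now fix a cut $T$ with $1\notin T$. Put $Y=Y_TE$, $\omega=\Psi_{XY}^{\otimes n}$ and $s=\min\{S(Y),S(XY)\}$. We show that, for all large $n$,
$$\mathbb E\,S(\omega_U)\ge n(s-\epsilon).\tag{10}$$

Fix $\delta=\epsilon/4$. We may assume $s>2\delta$, since (10) is trivial otherwise. Let $P_1$ project onto the eigenvalues of $\omega$ that are at most $e^{-n(s-\delta)}$, and let $P_2$ be the corresponding projector for $\omega_{Y^n}$. By Chebyshev's inequality, both have weight at least $1-\epsilon_n$. Here $\epsilon_n\to0$ depends only on $\delta$ and the dimensions.

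Let $\omega'=P_2P_1\omega P_1P_2$. The gentle measurement lemma gives $\|\omega-\omega'\|_1\le3\sqrt{\epsilon_n}$. Since $P_U\ge0$ and $\mathbb EP_U=I$, it follows that
$$\mathbb E\,\|\omega_U-\omega'_U\|_1\le3\sqrt{\epsilon_n}.$$
Both $\omega'$ and its marginal $\omega'_{Y^n}\le P_2\omega_{Y^n}P_2$ have operator norm at most $e^{-n(s-\delta)}$. The negative terms in (8) contribute minus the purities of two marginals of $\omega'$, so they may be dropped:
$$\mathbb E\operatorname{Tr}(\omega'_U)^2\le\tfrac43\Big(\operatorname{Tr}(\omega'_{Y^n})^2+\operatorname{Tr}(\omega')^2\Big)\le\tfrac83\,e^{-n(s-\delta)}.$$

Let $\Theta_U$ project onto the eigenvalues of $\omega_U$ above $e^{-n(s-2\delta)}$. Its rank is at most $e^{n(s-2\delta)}$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\operatorname{Tr}\Theta_U\omega_U\le3\sqrt{\epsilon_n}+2e^{-n\delta/2}.$$
Also $S(\omega_U)\ge n(s-2\delta)(1-\operatorname{Tr}\Theta_U\omega_U)$, and $s$ is bounded in terms of the dimensions. This proves (10), with one value of $n$ for all lines and all cuts.

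Note that $XY=Y_{T\cup\{1\}}E$, so $s-S(E)\ge\mu$. By (9) and (10), every cut of the closed line has mean value at least $n(\mu-\epsilon)$. Take $k=n|\mathcal U|$ and $W=\bigotimes_{U\in\mathcal U}U$. Cut values add under tensor products, which proves the claim. ∎

## Appendix B: Proof of Proposition 2

Let $\psi_a$ be the pure Choi state of $V_a$ on $RBE_a$, and let $\sigma_a$ be its marginal on $E_a$. We restrict $E_a$ to the support of $\sigma_a$. Write $\lambda_1\ge\lambda_2\ge\dots>0$ for the eigenvalues of $\sigma_a$, of which there are at most $d^2$. Define
$$p_a=\sum_j\lambda_j^2,\qquad \gamma_a=1+2\sum_{j<k}\lambda_j\lambda_k\,\frac{\ln\lambda_j-\ln\lambda_k}{\lambda_j-\lambda_k},\tag{11}$$
where the quotient means $1/\lambda_j$ if $\lambda_j=\lambda_k$. Note that $\gamma_a\ge1\ge p_a$.

We first treat one hop whose channel is drawn from $m$ candidates.

**Lemma 1.** *Let $\mathcal A\subseteq\{1,\dots,N\}$ have $m\ge1$ elements. For $Z\in\{R,B,RB\}$, consider the state*
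$$\rho=\frac1m\sum_{a\in\mathcal A}\rho_a,\qquad\rho_a=\psi_a^{ZE_a}\otimes\bigotimes_{b\in\mathcal A\setminus\{a\}}\sigma_b .$$
*In the three cases, respectively,*
$$S(R|E_{\mathcal A})\ge\ln d-\ln\Big(1+\frac{d^2-1}{m}\Big),\qquad S(B|E_{\mathcal A})\ge-\frac{d-1}{m},\tag{12}$$
$$S(RB|E_{\mathcal A})\ge\frac1m\sum_{a\in\mathcal A}\Big(1-p_a-\frac{\gamma_a-p_a}{m}\Big).\tag{13}$$

*Proof:* For $\tau>0$, let $\mathcal L_\tau(x)=\int_0^\infty(\tau+t)^{-1}x(\tau+t)^{-1}dt$ be the derivative of the logarithm at $\tau$. This map is positive, and it is self-adjoint for the trace inner product. It sends $x$ to $\tau^{-1}x$ when $x$ commutes with $\tau$. Differentiating $\ln(\tau\otimes\tau')$ in $\tau$ gives $\mathcal L_{\tau\otimes\tau'}(x\otimes\tau')=\mathcal L_\tau(x)\otimes I$.

The marginal of $\rho$ on $E_{\mathcal A}$ is $\sigma=\bigotimes_{a\in\mathcal A}\sigma_a$. Put $\Gamma=\operatorname{Tr}\rho\,\mathcal L_{I\otimes\sigma}(\rho)$. Operator concavity of the logarithm gives $\ln\rho\le\ln\tau+\mathcal L_\tau(\rho)-I$ for $\rho>0$. Take $\tau=\Gamma\,I\otimes\sigma$ and trace against $\rho$, using continuity if $\rho$ is singular. The result is
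$$S(Z|E_{\mathcal A})\ge-\ln\Gamma\ge1-\Gamma.\tag{14}$$

Let $J_a$ be the marginal of $\psi_a$ on $Z$. For $a\ne b$, the properties of $\mathcal L$ give
$$\operatorname{Tr}\rho_b\,\mathcal L_{I\otimes\sigma}(\rho_a)=\operatorname{Tr}\big[(J_b\otimes\sigma_a)\,\mathcal L_{I\otimes\sigma_a}(\psi_a^{ZE_a})\big]=\operatorname{Tr}\big[(J_b\otimes I)\,\psi_a^{ZE_a}\big]=\operatorname{Tr}J_aJ_b .$$
Therefore
$$\Gamma=\frac1{m^2}\sum_{a\ne b}\operatorname{Tr}J_aJ_b+\frac1{m^2}\sum_a\operatorname{Tr}\psi_a^{ZE_a}\mathcal L_{I\otimes\sigma_a}(\psi_a^{ZE_a}).\tag{15}$$

Suppose $Z$ is $R$ or $B$. Averaging over the $d^2$ Weyl operators on $Z$ shows that $\psi_a^{ZE_a}\le d\,I\otimes\sigma_a$. Hence each term of the second sum is at most $d$. Each term of the first sum equals $1/d$ for $Z=R$ and is at most $1$ for $Z=B$. Together with (14), this gives (12).

Suppose $Z=RB$. Then $\psi_a$ is pure, and evaluating in its Schmidt basis shows that its term in the second sum is $\gamma_a$. Moreover $\operatorname{Tr}J_aJ_b\le(p_a+p_b)/2$. Together with (14), this gives (13). ∎

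Now fix a cut $T$. The system $Y_T$ contains $R_i$ when $i-1\in T\cup\{0\}$, and it contains $B_i$ when $i\in T$. It thus consists of $r\le N$ *pieces* in distinct hops, each of type $R$, $B$ or $RB$. A piece of type $R$ occurs where the path leaves the sender's side, and a piece of type $B$ where it returns. Node $0$ is on that side and node $N$ is not. So there is exactly one more piece of type $R$ than of type $B$.

List the pieces as $Z_1,\dots,Z_r$, with $Z_1$ of type $R$. The chain rule gives
$$S(Y_T|E)=\sum_{k=1}^rS(Z_k|Z_1\cdots Z_{k-1}E).\tag{16}$$

After $C$ is traced out, $\Psi$ is the uniform mixture over $\pi$ of the states $\bigotimes_i\psi_{\pi(i)}$, with the $i$-th factor on $R_iB_iE_{\pi(i)}$. Treat $\pi$ as a classical variable. In the $k$-th term of (16), condition also on the values of $\pi$ at the hops of $Z_1,\dots,Z_{k-1}$. By strong subadditivity, this cannot increase the term.

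Given these values, the earlier pieces and their environments form a separate tensor factor. The other factor is the state of Lemma 1, where $\mathcal A$ is the set of the $m=N-k+1$ remaining channels. This set is uniformly random, so in expectation the average in (13) becomes an average over all $N$ channels.

The first term of (16) is thus at least $\ln d-\ln(1+(d^2-1)/N)$. For the other terms, average over all orders of $Z_2,\dots,Z_r$. For each of these pieces, $m$ is then uniform on $\{N-r+1,\dots,N-1\}$. The mean of $1/m$ is therefore at most
$$\frac1{N-1}\sum_{m=1}^{N-1}\frac1m\ \le\ h:=\frac{1+\ln N}{N-1}=\frac{\kappa}{2d^2}.$$

The remaining pieces of types $R$ and $B$ can be paired. By (12), each pair contributes at least
$$\ln d-h(d^2-1)-h(d-1)\ge\ln2-\kappa>0.$$

By (13), each piece of type $RB$ contributes at least the average over $a$ of
$$\Delta_a=1-p_a-h(\gamma_a-p_a)=(1-h)(1-p_a)-h(\gamma_a-1).$$
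We have $1-p_a\ge1-\lambda_1=\sum_{k\ge2}\lambda_k$. For $j<k$, put $t=\lambda_j/\lambda_k\ge1$. The corresponding summand in (11) is
$$\lambda_k\,\frac{t\ln t}{t-1}\le\lambda_k(1+\ln t)\le\lambda_k\ln(e/\lambda_k).$$
Hence $\gamma_a-1\le2(d^2-1)\sum_{k\ge2}\lambda_k\ln(e/\lambda_k)$. Since $\ln(e/\lambda_k)\ge1$, we obtain
$$\Delta_a\ge\sum_{k\ge2}\lambda_k\big(1-\kappa\ln(e/\lambda_k)\big).$$
The function $x\mapsto x(1-\kappa\ln(e/x))$ attains its minimum $-\kappa e^{-1/\kappa}$ at $x=e^{-1/\kappa}$. So $\Delta_a\ge-d^2e^{-1/\kappa}$. There are fewer than $N$ pieces of type $RB$, and (4) follows. ∎

## Appendix C: Proof of Proposition 3

Each channel moves its input into its environment and outputs $|0\rangle$. In any code, each repeater therefore receives a fixed state and emits a fixed state. The overall input is a product of the sender's state on $RA_1^n$, where $R$ is the reference of the message, and of states on $A_2^n,\dots,A_N^n$.

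Coherent information is convex in the state, so in bounding it we may take all these factors to be pure. It then equals $S(R|E^n)$. By (F3), it suffices to bound this quantity by $n$ times each term of (5).

*The bound $\frac12\ln N$.* Let $L$ be the classical list of the values $\pi(1)$ in the $n$ uses. The system $A_1^n$ can be recovered from $E^n$ and $L$. Therefore
$$S(R|E^n)\le S(R|E^nL)+H(L)\le S(R|A_1^n)+n\ln N=-S(R)+n\ln N .$$
Adding the inequality $S(R|E^n)\le S(R)$ gives the bound.

*The bound $\ln d-(1-1/d)/N$.* Measure all environments in the computational basis. For each use $t$, keep only the vector $G_t\in\mathbb Z^d$ that counts how often each symbol occurred. These counts do not depend on $\pi$, so we may equally measure the inputs.

Let $x_{i,t}$ be the outcome on $A_i$ in use $t$. The strings $x_i=(x_{i,t})_t$ are independent for different $i$. Given all of them, $R$ is in a pure state that depends only on $x_1$. Hence
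$$S(R|E^n)\le S(R|G_1\cdots G_n)\le H(x_1|G_1\cdots G_n)\le\sum_tH(x_{1,t}|G_t).$$

Fix $t$ and drop it from the notation. Let $e_x$ be the standard basis of $\mathbb R^d$, let $u=(1/d,\dots,1/d)$, and put
$$w=G-u-\sum_{i\ge2}\mathbb E\,e_{x_i}=(e_{x_1}-u)+\sum_{i\ge2}\big(e_{x_i}-\mathbb E\,e_{x_i}\big).$$
The vector $w$ is a function of $G$, and its coordinates sum to zero. By independence,
$$\mathbb E\,w_{x_1}=1-1/d,\qquad\mathbb E\,\|w\|^2\le N(1-1/d).$$

The function $v\mapsto\ln\sum_xe^{v_x}$ has gradient $u$ at the origin. Its Hessian is at most $I/2$, because the variance of the coordinates of a unit vector is at most $\frac12$ under any distribution. Apply Gibbs' inequality with the conditional distribution proportional to $e^{\theta w_x}$:
$$H(x_1|G)\le\mathbb E\Big[\ln\sum_xe^{\theta w_x}-\theta w_{x_1}\Big]\le\ln d+\Big(1-\frac1d\Big)\Big(\frac{\theta^2N}{4}-\theta\Big).$$
The choice $\theta=2/N$ gives the bound. ∎

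## Appendix D: Proof of Proposition 4

Purify $\Omega$ as $|\Omega\rangle=\sum_\pm|\Omega_\pm\rangle|\pm\rangle_C$. Here $|\Omega_\pm\rangle\in\operatorname{Ran}\Pi_\pm\otimes E_\pm$, the environment is $E=E_-\oplus E_+$, and $E_-$ is one-dimensional. We call the $n$ copies *sites*.

For vectors $\psi_0,\psi_1\in X^n$, put $v_j=\langle\psi_j|\Omega^{\otimes n}\rangle$. Let $\beta_j$ and $\eta_j$ be the unnormalized marginals of $v_j$ on $Y^nC^n$ and on $E^n$. Let $\ell_B$ be the weight of $\beta_1$ on the kernel of $\beta_0$, and let $\ell_E$ be the weight of $\eta_1$ on the kernel of $\eta_0$.

Take $\Lambda$ proportional to $|0\rangle\langle\psi_0|+\sqrt\epsilon\,|1\rangle\langle\psi_1|$. The filtered state has marginals proportional to $\beta_0+\epsilon\beta_1$ and $\eta_0+\epsilon\eta_1$, and its coherent information is the difference of their entropies. The operators $\beta_0$ and $\eta_0$ have the same nonzero spectrum. If $v_0\ne0$, first-order perturbation of the eigenvalues shows that the coherent information is
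$$\frac{\ell_B-\ell_E}{\|v_0\|^2}\;\epsilon\ln\frac1\epsilon+O(\epsilon).$$
So it suffices to find $\psi_0,\psi_1$ with $v_0\neq0$ and $\ell_B>\ell_E$.

Take $n=2+3m$. Sites $1$ and $2$ are special, and the others form three blocks of $m$ sites. On $X_1X_2$, let $k_0$ be the singlet and let $k_1,k_2,k_3$ be a basis of the symmetric subspace. Let $w_j$ be the sum of the $m$ strings of length $3m$ that have a single $1$, located in block $j$. Set
$$\psi_0=\sum_{j=1}^3k_j\otimes w_j,\qquad\psi_1=k_0\otimes|0^{3m}\rangle .$$
The component of $v_0$ in which all flags are $-$ is nonzero, so $v_0\ne0$. Put $t=\|\langle0|_X|\Omega\rangle\|^2\le1$. The flag $-$ contributes $s/2$ to $t$.

*The receiver's weight.* Suppose both special sites have flag $-$. Contracting their two singlets with a vector on $X_1X_2$ leaves a vector on $Y_1Y_2$ with the same symmetry under exchange. Consider the projector onto these two flags and the singlet of $Y_1Y_2$. It annihilates $v_0$, and it has weight $(s/2)^2t^{3m}$ in $v_1$. Hence
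$$\ell_B\ge(s/2)^2\,t^{3m}.\tag{17}$$

*The environment's weight.* The operators $\eta_j$ are block diagonal in the pattern $f\in\{\pm\}^n$ of flags. In block $f$, the support produced by a vector $\psi\in X^n$ is
$$\mathcal S_f(\psi)=\big\{\langle\psi\otimes y|\Omega_{f_1}\otimes\dots\otimes\Omega_{f_n}\rangle:\ y\in Y^n\big\}.$$
Call $f$ *good* if each of the three blocks contains a site with flag $-$. We show in two steps that $\mathcal S_f(\psi_1)\subseteq\mathcal S_f(\psi_0)$ for good $f$.

First, fix $j\in\{1,2,3\}$ and a site with flag $-$ in block $j$. Restrict $y$ to have the factor $|0\rangle$ at that site. The singlet there removes every term of $\psi_0$ except the one with its $1$ at that site. Up to a sign, the resulting vectors are those obtained from $k_j\otimes|0^{3m}\rangle$ when $y$ has the factor $|1\rangle$ at that site. These exhaust $\mathcal S_f(k_j\otimes|0^{3m}\rangle)$. Thus
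$$\mathcal S_f(k_j\otimes|0^{3m}\rangle)\subseteq\mathcal S_f(\psi_0),\qquad j=1,2,3.\tag{18}$$

Second, the vectors in $\mathcal S_f(\psi)$ depend on $\psi\otimes y$ only through its image under the projector $P=\Pi_{f_1}^{X_1Y_1}\otimes\Pi_{f_2}^{X_2Y_2}$. We claim that $P$ maps $\operatorname{span}\{k_1,k_2,k_3\}\otimes Y_1Y_2$ onto the whole range of $P$.

Indeed, let $z$ lie in the range of $P$ and be orthogonal to this image. Then $z=k_0\otimes z'$ with $z'\in Y_1Y_2$, so the marginal of $z$ on $Y_1X_2$ is a product. But $z$ is an eigenvector of the swap of $X_1$ and $Y_1$, so this marginal is also proportional to the singlet. Hence $z=0$. It follows that $\mathcal S_f(\psi_1)$ lies in the sum of the three spaces on the left of (18), and so in $\mathcal S_f(\psi_0)$.

Only patterns that are not good can therefore contribute to $\ell_E$. By the union bound over the three blocks,
$$\ell_E\le3\,(t-s/2)^m\,t^{2m}\le3\,(1-s/2)^m\,t^{3m}.$$
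For large $m$, this is smaller than the bound (17). ∎

## Appendix E: Proof of Proposition 5

It suffices to find an input state $\rho$ and two single-use repeater channels that give the receiver different states. The repeater then encodes a bit in its choice of channel. A measurement by the receiver turns this into a classical channel of positive capacity.

Choose linearly independent Kraus operators $K_i$ for $\mathcal D$, and likewise $K'_j$ for $\mathcal E$. If the repeater applies $\mathcal R$, the off-diagonal block of the receiver's state with respect to the control is
$$\frac12\sum_{i,j}K'_j\;\mathcal R\big(K_i\rho K_j'^\dagger\big)\,K_i^\dagger .\tag{19}$$

Suppose that, for every state $\rho$, this block does not depend on $\mathcal R$. Differences of channels span all linear maps whose outputs are traceless, as one sees by perturbing the completely depolarizing channel. So (19) vanishes when $\mathcal R$ is replaced by $x\mapsto\operatorname{Tr}(Mx)\,Z$, for any matrix $M$ and any traceless $Z$. By linearity in $\rho$,
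$$\sum_{i,j}\operatorname{Tr}\big(MK_i\rho K_j'^\dagger\big)\;K'_jZK_i^\dagger=0\qquad\text{for all matrices }M,\rho .$$

The bilinear forms $(M,\rho)\mapsto\operatorname{Tr}(MK_i\rho K_j'^\dagger)$ are linearly independent. Hence $K'_1ZK_1^\dagger=0$ for every traceless $Z$. Take nonzero vectors $a\in\operatorname{Ran}K_1'^\dagger$ and $b\in\operatorname{Ran}K_1^\dagger$. Then $\langle a|Z|b\rangle=0$ for every traceless $Z$, so $|b\rangle\langle a|$ is a multiple of the identity. This is impossible for $d\ge2$. ∎
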